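# Global solution of density-based trust-region subproblems with general Hessians: an exact tractability threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Francisco, Martínez and Martínez proved that the level-shifted equations globally minimize a quadratic model over idempotent density matrices of rank $N$ when the Hessian of the model is a multiple of the metric. We add to that Hessian an arbitrary self-adjoint term of norm at most $b$. Let $\Delta$ bound the length of the level-shifted step. For fixed $\varepsilon>0$, we prove that the new subproblem can be solved globally, in time polynomial in the input length and the number of requested digits, if the gap $\delta$ of the level-shifted matrix is at least $(1+\varepsilon)b(\Delta+5)$. A variant of this condition allows a bounded number of levels at the Fermi energy. Unless P = NP, the coefficient of $\Delta$ cannot be taken below one. For fixed $N$, and either a homogeneous model or a feasible center with fixed $\Delta$, we characterize variationally the exact value of $\delta/b$ that separates polynomial solvability from NP-hardness. For homogeneous models, the previous bounds were $\sqrt{N/2}$ and $1+\sqrt{2N}$. The threshold is $2$ for $N=1$ and $\sqrt N+3/2-O(N^{-1/2})$ in general.

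**KEY WORDS:** Hartree–Fock, trust-region algorithms, level shift, Grassmann manifold, global optimization, computational complexity

## 1. Introduction

A density-based trust-region method for self-consistent field (SCF) calculations repeatedly minimizes a model of the energy over the idempotent density matrices. This set is not convex, so the choice of model is limited by our ability to find its global minimizer.

Level shifting was introduced by Saunders and Hillier [1] and was related to trust regions by Thøgersen et al. [2]. Francisco, Martínez and Martínez [3, theorem 1] proved that one level-shifted diagonalization gives the global minimizer of a linear model with a Levenberg–Marquardt penalty. Their model contains no second derivatives of the energy. Models with second-order information are used in practice [4], but minimizing a general quadratic over density matrices is NP-hard, as Lai, Lim and Ye showed [5].

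The closest result to ours is due to Tang, Khoo, Lai and Lim [6]. They consider a linear term with spectral gap $\delta$ plus a homogeneous quadratic term of norm $b$. If $\delta/b>1+\sqrt{2N}$, they prove that a semidefinite relaxation is exact and has a unique solution. For every fixed $N$, they also prove NP-hardness under the weaker promise $\delta/b>\sqrt{N/2}$. The two bounds differ by a factor larger than two.

In this paper we extend the theorem of [3] to general Hessians, under a spectral condition involving the length of the step instead of the number of electrons. We also locate the transition left open in [6]. For each fixed $N$ there is a number $t_N$ such that the homogeneous problem is polynomially solvable when $\delta/b\ge t$ for a fixed $t>t_N$, and NP-hard under the same promise with $t<t_N$.

| | NP-hardness in [6] | Threshold $t_N$ | Solvability in [6] |
|---|---|---|---|
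| $N=1$ | $0.707\ldots$ | $2$ | $2.414\ldots$ |
| General $N$ | $\sqrt{N/2}$ | $\sqrt N+\frac32-O(N^{-1/2})$ | $1+\sqrt{2N}$ |

The enlarged region contains problems with several global minimizers, so the uniqueness theorem of [6] cannot extend to it. We show instead that only a bounded number of orbital rotations can cause difficulty, and that these rotations can be found.

Several ingredients are classical. Contraction of the SCF map under a large gap is studied in [7], and our estimate of this kind is a Davis–Kahan argument [8]. Relaxed occupation numbers underlie the work of Cancès and Le Bris [9]. The definition of our threshold is modeled on the binding inequalities of Lions [10]. We eliminate variables by Lyapunov–Schmidt reduction. As in [5,6], hardness is obtained from the Motzkin–Straus theorem [11].

Section 2 fixes the computational conventions and section 3 defines the problems. The theorems are stated in section 4, and the algorithms in section 5. Section 6 concerns the choice of the level shift, and section 7 contains conclusions. The proofs of the theorems are in appendix A.

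## 2. Fundamentals of global solvability

All input data are rational. A *$\zeta$-solution* is a feasible point whose objective value exceeds the global minimum by at most $\zeta\in(0,1)$. Let $n$ be the input length plus $\log(1/\zeta)$. A class of problems is *polynomially solvable* if a deterministic algorithm computes a rational $\zeta$-solution in $n^{O(1)}$ bit operations.

We use three standard tools.

1. In polynomial time, one can exactly diagonalize a symmetric matrix within distance $2^{-n^{c}}$ of a given one, for any fixed $c$. Jacobi's method with rational rotations does this.
2. The ellipsoid method minimizes a convex function to accuracy $2^{-n^c}$ in polynomial time, given polynomial-time evaluation and separation, over a convex set with outer radius at most $2^{n^c}$ and inner radius at least $2^{-n^c}$ [12].
3. For a fixed number of real variables, solvability of a system of polynomial inequalities can be decided in time polynomial in their number, degrees and coefficient lengths [13]. By bisection, one can therefore minimize a polynomial over a box to any requested number of digits in polynomial time.

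We describe diagonalizations as exact. Our estimates allow small additive errors in the matrices being diagonalized and never require continuity of individual eigenvectors, so tool 1 is sufficient.

## 3. Optimization problems over density matrices

### 3.1. General formulation

Let $S$ be a symmetric positive definite $K\times K$ matrix, let $1\le N<K$, and put

$$\mathcal M=\{D\mid D=D^T,\ DSD=D,\ \mathrm{Tr}(DS)=N\},\qquad \|X\|_S^2=\mathrm{Tr}(XSXS).$$

Let $W$ and $\bar D$ be symmetric matrices and let $\mu$ be a scalar. Let $B$ be a self-adjoint linear operator on symmetric matrices, supplied with a number $b>0$ such that

$$|\mathrm{Tr}[XB(X)]|\le b\|X\|_S^2\quad\text{for all symmetric }X.$$

Our subproblem is

$$\underset{D\in\mathcal M}{\text{Minimize}}\quad 2\mathrm{Tr}[W(D-\bar D)]+\mu\|D-\bar D\|_S^2+\mathrm{Tr}[(D-\bar D)B(D-\bar D)].\tag{1}$$

No assumption is made on the rank or the sign of $B$.

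Let $\lambda_1\le\dots\le\lambda_K$ be the generalized eigenvalues of the level-shifted matrix:

$$[W-\mu S\bar DS]V_i=\lambda_iSV_i,\qquad V_i^TSV_j=\delta_{ij}.$$

We set $\lambda_j=-\infty$ for $j<1$ and $\lambda_j=+\infty$ for $j>K$. We call $P=\sum_{i\le N}V_iV_i^T$ an *aufbau density* of this matrix. Theorem 1 of [3] says that $P$ solves (1) when $B=0$.

### 3.2. Closed-shell Hartree–Fock equations

Take for $W$ the Fock matrix at $\bar D$ and for $B$ the two-electron Coulomb and exchange operator. The objective of (1) is then exactly

$$E_{\rm SCF}(D)-E_{\rm SCF}(\bar D)+\mu\|D-\bar D\|_S^2.$$

Thus (1) includes the global minimization of the penalized Hartree–Fock energy itself. In Kohn–Sham calculations, $2B$ may be the Hessian of the energy or a self-adjoint approximation to it.

### 3.3. Normalized form

Replacing $D$ by $S^{1/2}DS^{1/2}$ and dividing the objective by $b$, we may assume $S=I$ and $b=1$. Write $\langle X,Y\rangle=\mathrm{Tr}(XY)$. We denote the Frobenius norm by $\|\cdot\|$ and the spectral norm by $\|\cdot\|_2$. Since $\|D\|^2=N$ on $\mathcal M$, the objective is a constant plus twice

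$$f(D)=\langle A,D\rangle+\tfrac12\langle D-\bar D,B(D-\bar D)\rangle,\qquad A=W-\mu\bar D.$$

The operator $B$ has norm at most one, and the gradient of $f$ is

$$F(D)=A+B(D-\bar D).$$

The normalized data can be computed to any polynomial number of digits. To return to the original problem, we round an $S$-orthonormal coefficient matrix to a rational matrix $C$ and output $C(C^TSC)^{-1}C^T$. This matrix is exactly feasible.

## 4. Quadratic subproblem

The first theorem places no restriction on $N$, $K$ or $\bar D$.

**Theorem 1.** Fix an integer $m\ge1$ and a number $\varepsilon>0$, and put $q=m+\lceil\varepsilon^{-2}\rceil$. Consider the problems (1), supplied with a bound $\Delta\ge\|P-\bar D\|_S$, that satisfy

$$\min\{\lambda_{N+m}-\lambda_N,\ \lambda_{N+1}-\lambda_{N+1-m}\}\ \ge\ (1+\varepsilon)\,b\,(\Delta+2\sqrt m+3).\tag{2}$$

(a) Every global solution $D_*$ satisfies $\|D_*-P\|_S\le2\sqrt m$. It is formed from $N$ vectors of an $S$-orthonormal eigenbasis of

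$$[W-\mu S\bar DS+B(D_*-\bar D)]V_i=e_iSV_i,\qquad e_1\le\dots\le e_K.$$

All vectors with $i\le N+1-q$ are occupied, and none with $i\ge N+q$ is.

(b) This class of problems is polynomially solvable.

For $m=1$, condition (2) reads $\lambda_{N+1}-\lambda_N\ge(1+\varepsilon)b(\Delta+5)$. For $m>1$ it permits $\lambda_N=\lambda_{N+1}$. At $b=0$, which is the case solved in [3], it imposes no restriction.

To describe the exact limit of tractability, we consider two kinds of families. In both, $N$ is fixed and $K$ is arbitrary.

- The *homogeneous family* $\mathcal H_N$ is defined by $\bar D=0$. This is the problem of [6].
- The *trust-region family* $\mathcal T_{N,\Delta}$, for a fixed $0<\Delta\le\sqrt{2N}$, is defined by $\bar D\in\mathcal M$ and $\|P-\bar D\|_S\le\Delta$.

For a normalized problem, define

$$G(Z)=f(Z)+\tfrac12\|Z\|^2,\qquad \mathcal Z=\{Z\mid 0\preceq Z\preceq I,\ \operatorname{rank}Z\le N\}.$$

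The function $G$ is convex and equals $f+N/2$ on $\mathcal M$. The set $\mathcal M$ consists of the matrices in $\mathcal Z$ with trace $N$.

We say that a normalized problem, with real data, *leaks at depth* $\delta>0$ if

$$\lambda_N\le-\delta,\qquad\lambda_{N+1}\ge0,\qquad\min_{\mathcal Z}G<\min_{\mathcal M}G.$$

In words, it is favorable to lose some charge to a reservoir at energy zero. For either kind of family $\mathcal F$, let

$$t(\mathcal F)=\sup\{\delta\mid\text{some normalized problem in }\mathcal F\text{ leaks at depth }\delta\}.$$

**Theorem 2.** Let $\mathcal F$ be $\mathcal H_N$ or $\mathcal T_{N,\Delta}$. Fix $t>0$, and consider the problems in $\mathcal F$ with $\lambda_{N+1}-\lambda_N\ge tb$.

(a) If $t>t(\mathcal F)$, they are polynomially solvable.

(b) If $t<t(\mathcal F)$, there is a constant $c>0$ such that approximating their optimal value within $cb/K^2$ is NP-hard.

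(c) Writing $t_N=t(\mathcal H_N)$, we have

$$\Delta+1\le t(\mathcal T_{N,\Delta})\le\Delta+5,\qquad 1+\sqrt N\le t_N\le\tfrac32+\sqrt{N-\tfrac34}.$$

Moreover, $t_N\ge\frac32+\sqrt{N-5}$ for $N\ge5$. In particular, $t_1=2$ and $t_N=\sqrt N+\frac32-O(N^{-1/2})$.

Together, the two theorems give a statement that is uniform in $N$.

**Corollary 3.** Fix $\varepsilon>0$. The problems with $\bar D=0$ and $\lambda_{N+1}-\lambda_N\ge(1+\varepsilon)t_Nb$ are polynomially solvable, with $N$ part of the input.

*Proof.* Here $\|P-\bar D\|_S=\sqrt N$. For all sufficiently large $N$,

$$(1+\varepsilon)t_N\ge(1+\varepsilon/2)(\lceil\sqrt N\rceil+5),$$

so theorem 1 applies with $m=1$. Theorem 2(a) covers the finitely many other values of $N$. □

The Cauchy–Schwarz inequality gives $0.6+\sqrt{N-3/4}\le\sqrt{1.48N}$. Hence $t_N\le0.9(1+\sqrt{2N})$ for every $N$. With $\varepsilon=0.1$, corollary 3 therefore covers the whole tractable Grassmannian region of [6], and a strictly larger region for each $N$.

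## 5. Global solution method

We work in normalized form. The method has a search phase and a refinement phase. The search builds a list of bounded length that contains a matrix within a prescribed constant distance $r$ of a global minimizer. Each member of the list is then refined, and the best feasible result is returned. All constants are chosen in the appendix.

Under the hypotheses of theorem 1 we use the following search. Put $R=\Delta+2\sqrt m$, and let $\mathcal B$ be the ball $\|X-\bar D\|\le R$.

**Algorithm 1 (window search)**

*Step 1.* Take as the root of a tree the projection onto $\mathcal B$ of any aufbau density of $A$.

*Step 2.* At a node $X$, diagonalize $F(X)$. Let $\Pi_-$ and $\Pi_+$ project onto the eigenvectors with indices $\le N+1-q$ and $\ge N+q$, respectively. Put $\Pi_0=I-\Pi_--\Pi_+$.

*Step 3.* Let $Z$ run through an $r/8$-net of the symmetric matrices supported on $\operatorname{ran}\Pi_0$ with $\|Z\|\le\sqrt{2q}$. The children of $X$ are the projections of $\Pi_-+Z$ onto $\mathcal B$.

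*Step 4.* List the nodes at depth $\lceil2\log_2(8\sqrt m/r)\rceil$. □

Near the exact threshold we use convex relaxations instead. Let

$$\mathcal C=\{D\mid0\preceq D\preceq I,\ \mathrm{Tr}D=N\},$$

and let $\theta>0$ be a small constant such that $1/\theta$ is an integer.

**Algorithm 2 (relaxation search)**

*Step 1.* Take the subspace $\{0\}$ as the root of a tree.

*Step 2.* At a node $\mathcal V$, with orthogonal projector $\Pi$, form a $\theta/4$-net of the symmetric matrices supported on $\mathcal V$ with norm at most $\sqrt N$. Add its points to the list.

*Step 3.* For each net point $Z$, find a $\theta$-solution $D$ of

$$\text{Minimize }G(D)\quad\text{subject to }D\in\mathcal C,\ \|\Pi D\Pi-Z\|\le\theta/2.\tag{3}$$

Discard $Z$ if the ellipsoid method finds no feasible point. Otherwise, create a child by adding to $\mathcal V$ the eigenvectors of $D$ with eigenvalue at least $\theta$.

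*Step 4.* Stop at depth $N/\theta^2$. □

The refinement depends on constants $\eta\in(0,1]$, $p\ge1$ and $\rho>0$.

**Algorithm 3 (refinement of a candidate $X_0$)**

*Step 1.* Let $D_0$ be an aufbau density of $F(X_0)-3X_0$, and put $M=F(X_0)-3X_0+3D_0$. Choose an orthonormal basis in which $D_0=\mathrm{diag}(I_N,0)$ and $M=\mathrm{diag}(\omega_j)$.

*Step 2.* Call a pair $i\le N<a$ *soft* if $\omega_a-\omega_i<1+\eta/2$, and *stiff* otherwise. Discard the candidate if there are more than $p$ soft pairs.

*Step 3.* For $(K-N)\times N$ matrices $Y$, define

$$D(Y)=\begin{pmatrix}I\\Y\end{pmatrix}(I+Y^TY)^{-1}\begin{pmatrix}I&Y^T\end{pmatrix},\qquad
\Psi(Y)=\begin{pmatrix}-Y&I\end{pmatrix}\big[F(D(Y))-M\big]\begin{pmatrix}I\\Y\end{pmatrix}.$$

Split $Y=(z,y)$ into its soft and stiff entries. For given $z$, obtain $y(z)$ by starting from $y=0$ and iterating

$$y_{ai}\leftarrow-\frac{\Psi(z,y)_{ai}}{\omega_a-\omega_i}\qquad\text{for all stiff pairs}.\tag{4}$$

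*Step 4.* Approximate $\varphi(z)=f(D(z,y(z)))$ by a polynomial. Minimize this polynomial over the real box $\|z\|_\infty\le\rho$, and return the corresponding density. □

Every real $Y$ gives $D(Y)\in\mathcal M$. A poor candidate therefore does no harm: its refinement either returns a feasible point or is abandoned at the polynomial time bound of lemma 6 below.

## 6. Choice of the level shift

In a trust-region iteration $\bar D$ is feasible, and a sufficiently large shift always places the subproblem under theorem 1.

Take $S=I$. Let $g=\|W\bar D-\bar DW\|$ be the SCF residual. Let $\gamma$ be the smallest eigenvalue of the compression of $W$ to $\ker\bar D$, minus the largest eigenvalue of its compression to $\operatorname{ran}\bar D$. This number may be negative.

**Proposition 4.** Let $\bar D\in\mathcal M$ and $b'=(1+\varepsilon)b$. If

$$\mu>-\gamma+5b'+\sqrt{2b'g},$$

then (2) holds with $m=1$ and any $\Delta$ slightly larger than $2g/(\gamma+\mu)$.

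*Proof.* Interlacing gives $\lambda_{N+1}-\lambda_N\ge\gamma+\mu$. Relative to $\bar D$, the off-diagonal part of $A$ has norm $g$. Applying lemma 5(i) below to the block-diagonal part gives

$$0\ge\langle A,P-\bar D\rangle\ge\tfrac12(\gamma+\mu)\|P-\bar D\|^2-g\|P-\bar D\|.$$

Thus $\|P-\bar D\|\le2g/(\gamma+\mu)$. Finally, $2b'g/(\gamma+\mu)\le\sqrt{2b'g}$. □

This sufficient shift depends only on $\gamma$, $b'$ and $g$. The criterion of [6], applied after expanding (1) about zero, asks for a gap larger than $b(1+\sqrt{2N})$ however small the residual is.

## 7. Conclusions and perspectives

The global solvability established in [3] extends to arbitrary Hessians under condition (2). For the families $\mathcal H_N$ and $\mathcal T_{N,\Delta}$, the gap at which tractability is lost is exactly the gap at which charge can begin to leak.

The results have three limitations. The degrees of the polynomial time bounds depend on the fixed parameters, and we make no claim of practical efficiency. Theorem 2 does not decide the case $t=t(\mathcal F)$. Finally, we have evaluated the threshold in closed form only for $\mathcal H_1$; in the other cases we have its variational definition and the bounds in theorem 2(c). Closed forms for these thresholds, and a practical version of the window search, are natural next questions.

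## Appendix A

All problems are in normalized form unless stated otherwise.

### A.1. Two elementary facts

**Lemma 5.** (i) Let a symmetric matrix $H$ commute with $D\in\mathcal M$. Suppose its eigenvalues on $\ker D$ exceed those on $\operatorname{ran}D$ by at least $\gamma$. Then

$$\langle H,D'-D\rangle\ge\tfrac\gamma2\|D'-D\|^2\quad\text{for all }D'\in\mathcal M.$$

(ii) A global minimizer $D_*$ commutes with $F_*=F(D_*)$. In a common eigenbasis, every occupied level $e_i$ and every virtual level $e_a$ of $F_*$ satisfy $e_a-e_i\ge-1$.

*Proof.* (i) In a common eigenbasis of $H$ and $D$,

$$\sum_{i\ \rm occupied}(1-D'_{ii})=\sum_{a\ \rm virtual}D'_{aa}=\tfrac12\|D'-D\|^2.$$

All the summands are nonnegative. Weighting them by the eigenvalues of $H$ gives the claim.

(ii) Commutation is the first-order optimality condition on $\mathcal M$. Rotate an occupied eigenvector $u$ towards a virtual eigenvector $v$ by an angle $\vartheta$, and put $J=uv^T+vu^T$. The change in $f$ is

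$$\vartheta^2\big(e_a-e_i+\tfrac12\langle J,BJ\rangle\big)+O(\vartheta^3).$$

This change is nonnegative, and $\langle J,BJ\rangle\le2$. □

### A.2. The refinement phase

**Lemma 6.** Fix $\eta\in(0,1]$ and $p\ge1$. There are constants $r,\rho>0$, depending only on $\eta$ and $p$, with the following property. Suppose a global minimizer $D_*$ has at most $p$ occupied–virtual pairs with $e_a-e_i<1+\eta$, and suppose $\|X_0-D_*\|\le r$. Then algorithm 3 returns a $\zeta$-solution in polynomial time.

*Proof.* We proceed in four steps.

*The basis.* The matrix $F(X_0)-3X_0$ is within $4r$ of $F_*-3D_*$. By lemma 5(ii), the latter has aufbau density $D_*$ and gap at least $2$. Lemma 5(i) and the choice of $D_0$ give

$$\|D_0-D_*\|^2\le\langle F_*-3D_*,D_0-D_*\rangle\le4r\|D_0-D_*\|.$$

Therefore $\|D_0-D_*\|\le4r$, and

$$\|F(D_0)-M\|\le4\|D_0-X_0\|\le20r.$$

Apply Weyl's inequality to the same two matrices. It shows that the sorted occupied levels $\omega_i$ and the sorted virtual levels $\omega_a$ are within $4r$ of the corresponding $e_i$ and $e_a$. If $8r\le\eta/2$, there are at most $p$ soft pairs.

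*The contraction.* Allow $Y$ to be complex, keeping ordinary transposes in all formulas, and extend $B$ complex-linearly. Its norm is still at most one. For $\|Y\|\le1/2$, the Neumann series gives

$$D(Y)=D_0+\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}+\mathcal R(Y),$$

where the derivative of $\mathcal R$ has norm $O(\|Y\|)$. The implied constant is absolute, because the Frobenius norm is submultiplicative.

Put $E=F(D(Y))-M$. In occupied and virtual blocks,

$$\Psi(Y)=E_{vo}+E_{vv}Y-YE_{oo}-YE_{ov}Y.$$

The off-diagonal block of a symmetric matrix has at most $1/\sqrt2$ times its norm. Hence the linear map

$$Y\mapsto\left[B\begin{pmatrix}0&Y^T\\Y&0\end{pmatrix}\right]_{vo}$$

has norm at most one. Since $\|E\|\le20r+O(\|Y\|)$, all other contributions to the derivative of $\Psi$ are $O(r+\|Y\|)$. On the ball $\|Y\|\le s\le1/2$, the map $\Psi$ therefore has Lipschitz constant at most $1+C(r+s)$, with $C$ absolute.

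Choose a rational $s\in(0,1/2]$ with $2Cs\le\eta/4$, and put

$$\rho=\frac{\eta s}{96p},\qquad r=\frac{\rho}{20}.$$

The right side of (4), as a function of $Y$, has Lipschitz constant at most

$$\frac{1+\eta/4}{1+\eta/2}\le1-\frac\eta6.$$

If $\|z\|_\infty\le4\rho$ and $\|y\|\le s/2$, then $\|z\|\le\eta s/24$. The norm of the right side of (4) is then at most

$$20r+\|z\|+(1-\eta/6)\,s/2\le s/2.$$

Thus (4) is a contraction of the ball $\|y\|\le s/2$. Its fixed point $y(z)$ is a uniform limit of holomorphic functions, so it is holomorphic for $\|z\|_\infty<4\rho$. It is real when $z$ is real.

*The minimizer is retained.* Let $\vartheta_j$ be the principal angles between the ranges of $D_0$ and $D_*$. We have $2\sum\sin^2\vartheta_j\le16r^2$. Hence $D_*=D(Y_*)$ for a real matrix $Y_*$ with

$$\|Y_*\|^2=\sum\tan^2\vartheta_j\le16r^2.$$

The range of $D_*$ is invariant under $F_*$. This says that

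$$(\omega_a-\omega_i)(Y_*)_{ai}+\Psi(Y_*)_{ai}=0\quad\text{for all }i\le N<a.$$

By uniqueness of the fixed point, $Y_*=(z_*,y(z_*))$, and $\|z_*\|_\infty\le\rho$. The minimum of $\varphi$ over the real box is therefore exactly $f(D_*)$.

*The cost.* On the polydisc of radius $4\rho$, we have $|\varphi|\le\Phi$ for some $\Phi=2^{n^{O(1)}}$. By Cauchy's estimate, the Taylor coefficient of $z^\alpha$ has modulus at most $\Phi(4\rho)^{-|\alpha|}$.

Interpolate $\varphi$, with degree less than $d$ in each variable, at the points whose coordinates are $2\rho$ times $d$-th roots of unity. Interpolation replaces each factor $z_j^d$ by $(2\rho)^d$. On the real box, the error is consequently at most

$$2\Phi\sum_{\max_j\alpha_j\ge d}2^{-|\alpha|}\le2\Phi\,p\,2^{p-d}.$$

A degree $d=n^{O(1)}$ makes this smaller than $\zeta/8$. There are at most $d^p$ nodes. Each value is obtained to any polynomial number of digits by polynomially many rounded iterations of (4). The coefficients follow from a discrete Fourier transform, and tool 3 of section 2 minimizes the resulting polynomial within $\zeta/4$. A final evaluation of $y(z)$ gives a $\zeta$-solution. □

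### A.3. Proof of theorem 1

Let $\Gamma=(1+\varepsilon)(R+3)$ be the right side of (2), and let $D_*$ be a global minimizer.

*Location of $D_*$.* In an eigenbasis of $A$ adapted to $P$, every $D\in\mathcal M$ satisfies

$$\langle A,D-P\rangle\ge\sum_{a>N}(\lambda_a-\lambda_N)D_{aa}\ge\Gamma\big(\tfrac12\|D-P\|^2-(m-1)\big).\tag{5}$$

Put $d=\|D_*-P\|$. From $f(D_*)\le f(P)$ we obtain $\langle A,D_*-P\rangle\le\Delta d+d^2/2$. Hence

$$(\Gamma-1)d^2-2\Delta d-2\Gamma(m-1)\le0.$$

This convex quadratic is nonpositive at zero. Its value at $2\sqrt m$ is

$$2\Gamma(m+1)-4m-4\Delta\sqrt m\ge4\sqrt m\,(\Gamma-\Delta-\sqrt m)>0.$$

Therefore $d\le2\sqrt m$, and $D_*\in\mathcal B$.

*Location of the levels.* For $X\in\mathcal B$ we have $\|F(X)-A\|\le R$. The $j$-th smallest eigenvalue of $F(X)-A$ is thus at least $-R/\sqrt j$, and the $j$-th largest is at most $R/\sqrt j$. Take $j=q-m+1$, so that $R/\sqrt j\le\varepsilon R$. Weyl's inequalities and (2) give

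$$\lambda_{N+q}(F(X))\ge\lambda_N+R+3,\qquad\lambda_{N+1-q}(F(X))\le\lambda_{N+1}-R-3.\tag{6}$$

In a common eigenbasis of $D_*$ and $F_*$, either the lowest $N$ vectors are all occupied, or one of them is virtual. In both cases lemma 5(ii) shows that every occupied level is at most $\lambda_N(F_*)+1$. The symmetric argument applies to virtual levels. Thus

$$e_i\le\lambda_N+R+1\quad(i\text{ occupied}),\qquad e_a\ge\lambda_{N+1}-R-1\quad(a\text{ virtual}).\tag{7}$$

Comparing (7) with (6) at $X=D_*$ proves part (a). It also shows that if $e_a-e_i<2$, both indices lie strictly between $N+1-q$ and $N+q$. The hypothesis on pairs in lemma 6 therefore holds with $\eta=1$ and $p=q^2$. Let $r$ be the corresponding constant.

*The search.* At a node $X$ of algorithm 1, put $E=F(X)-F_*$, so that $\|E\|\le\|X-D_*\|$. If $F(X)w=\omega w$ and $F_*x=ex$, then

$$(\omega-e)\,w^Tx=w^TEx.$$

Square this identity and sum over the relevant eigenvectors. By (6) and (7),

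$$\|\Pi_+D_*\|^2+\|\Pi_-(I-D_*)\|^2\le\tfrac14\big(\|\Pi_+E\|^2+\|\Pi_-E\|^2\big)\le\tfrac14\|X-D_*\|^2.$$

Let $X'=\Pi_-+\Pi_0D_*\Pi_0$. The symmetric matrix $D_*-X'$ has a zero middle diagonal block. Its two outer block rows are $\Pi_+D_*$ and $-\Pi_-(I-D_*)$. Consequently,

$$\|X'-D_*\|^2\le\tfrac12\|X-D_*\|^2.$$

Projection onto $\mathcal B$ does not increase the distance to $D_*$. Some child of $X$ is therefore within $\|X-D_*\|/\sqrt2+r/8$ of $D_*$.

By (5), any aufbau density of $A$ is within $\sqrt{2m}$ of $P$. The same holds for an aufbau density of a sufficiently accurate approximation to $A$. The root is thus within $4\sqrt m$ of $D_*$, and some listed node is within

$$\frac r2+\frac{r/8}{1-1/\sqrt2}<r$$

of $D_*$. The size of the tree depends only on $m$ and $\varepsilon$. Lemma 6 now proves part (b). □

### A.4. Proof of theorem 2(a)

Adding a multiple of $I$ to $A$ does not change the minimizers on $\mathcal M$ or on subsets of $\mathcal C$. We may therefore assume $\lambda_{N+1}=0$ and $\lambda_N\le-t$.

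Fix a rational $\beta\in(0,1]$ with $t-\beta>t(\mathcal F)$, and put $G_*=\min_{\mathcal M}G$. By the definition of $t(\mathcal F)$, the problem with $A+\beta I$ in place of $A$ does not leak at depth $t-\beta$. This gives the binding inequality

$$G(Z)\ge G_*+\beta\,(N-\mathrm{Tr}Z)\qquad\text{for all }Z\in\mathcal Z.\tag{8}$$

In both families $\|\bar D\|\le\sqrt N$. The function $G_1=G-\langle A,\cdot\rangle$ therefore has Lipschitz constant at most $3\sqrt N$ on the ball $\|Z\|\le\sqrt N$.

*Few pairs are soft.* Let $D_*$ be a global minimizer and let $x$ be an occupied eigenvector of $F_*$, with level $e_i$. Apply (8) to $D_*-sxx^T$ and let $s\downarrow0$. We obtain $e_i\le-1-\beta$.

Since $\|F_*-A\|\le2\sqrt N$, Weyl's inequality shows that at most $N+16N/\beta^2$ eigenvalues of $F_*$ lie below $-\beta/2$. Thus the hypothesis on pairs in lemma 6 holds with

$$\eta=\beta/2,\qquad p=\lceil17N^2/\beta^2\rceil.$$

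Let $r$ be the corresponding constant. It remains to show that algorithm 2 lists a matrix within $r$ of $D_*$.

*Charge cannot be spread thinly.* Let $D\in\mathcal C$ have eigenvalues $d_1\ge\dots\ge d_K$, and let $0<\tau\le1/2$. We claim that

$$G(D)\le G_*+\tau\quad\text{and}\quad d_{N+1}\le\tau\qquad\Longrightarrow\qquad\sum_{j>N}d_j\le\frac{14N\sqrt\tau}{\beta}.\tag{9}$$

Write $D=Z+T$, where $Z\in\mathcal Z$ retains the $N$ largest eigenvalues. Then

$$0\preceq T\preceq2\tau(I-D),\qquad\|T\|\le\sqrt{N\tau}.$$

In an eigenbasis of $A$, the inequality $G(D)\le G(P)+\tau$ gives

$$\sum_{i\le N}|\lambda_i|(1-D_{ii})\le\langle A,D-P\rangle\le\tau+3\sqrt N\sqrt{2N}\le5N.$$

It follows that $\langle A,T\rangle\ge-10N\tau$. By (8),

$$G_*+\tau\ge G(D)\ge G(Z)-10N\tau-3N\sqrt\tau\ge G_*+\beta\,\mathrm{Tr}T-13N\sqrt\tau.$$

This proves (9).

*A successful branch.* Follow a branch $\mathcal V_0\subseteq\mathcal V_1\subseteq\cdots$, with projectors $\Pi_k$, on which the chosen net point is always within $\theta/4$ of

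$$Z_k=\Pi_kD_*\Pi_k.$$

On this branch, $D_*$ satisfies the norm constraint in (3) with slack $\theta/4$. Mixing it with a small amount of $(N/K)I$ shows that the feasible set contains a ball of radius $\theta/K^{O(1)}$ in the hyperplane $\mathrm{Tr}D=N$. The branch is therefore never discarded.

The computed solutions $D_k$ satisfy

$$G(D_k)\le G_*+\theta,\qquad\|\Pi_kD_k\Pi_k-Z_k\|\le\theta,$$

and $x^TD_kx\le\theta\|x\|^2$ for $x\perp\mathcal V_{k+1}$.

The numbers $\pi_k=N-\mathrm{Tr}Z_k$ are nonincreasing and lie in $[0,N]$. Divide the branch into $N/\theta$ runs of length $1/\theta$. On one run, starting at an index $l$, we have $\pi_l-\pi_{l+1/\theta}\le\theta$. Let $\hat D$ be the average of the $D_k$ for $l\le k<l+1/\theta$. By convexity, $\hat D\in\mathcal C$ and $G(\hat D)\le G_*+\theta$.

Take a unit vector $x\perp\mathcal V_l$. For each $k$ in the run, split it as

$$x=(\Pi_k-\Pi_l)x+(\Pi_{k+1}-\Pi_k)x+(I-\Pi_{k+1})x.$$

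On the first part, the quadratic form of $D_k$ is at most $(\pi_l-\pi_k)+\theta\le2\theta$. On the third part it is at most $\theta$. On the second it is at most $\|(\Pi_{k+1}-\Pi_k)x\|^2$, and these last quantities sum over $k$ to at most one. Since each $D_k$ is positive semidefinite,

$$x^T\hat Dx\le3(2\theta+\theta+\theta)=12\theta.$$

As $\hat D^2\preceq\hat D$, this gives $\|\hat D(I-\Pi_l)\|_2\le\sqrt{12\theta}$. Also $\|\Pi_l\hat D\Pi_l-Z_l\|\le\theta$, because $\mathcal V_l\subseteq\mathcal V_k$ throughout the run. Hence

$$\|\hat D-Z_l\|_2\le2\sqrt{12\theta}+\theta\le8\sqrt\theta=:\tau.$$

The matrix $Z_l$ has rank at most $N$. By Weyl's inequality, the eigenvalues of $\hat D$ satisfy $d_{N+1}\le\tau$ and $\sum_{j>N}d_j\ge\pi_l-N\tau$. For $\tau\le1/2$, (9) yields

$$\pi_l\le N\tau+14N\sqrt\tau/\beta.$$

Finally,

$$\|D_*-Z_l\|^2\le2\|(I-\Pi_l)D_*\|^2=2\pi_l.$$

Choose $\theta$, depending only on $N$ and $\beta$, so small that these bounds give $\sqrt{2\pi_l}+\theta/4\le r$. The list then contains a matrix within $r$ of $D_*$.

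Each step adds at most $N/\theta$ dimensions to the subspace. The size of the tree is therefore independent of $K$ and of the data. Lemma 6 completes the proof. □

### A.5. Proof of theorem 2(b)

Fix a normalized problem $(A,B,\bar D)$ in $\mathcal F$, of dimension $K_0$, that leaks at a depth $\delta>t$.

We may take its data to be rational. To see this, add a small positive multiple of $I$ to $A$ and shrink $B$ slightly. In the trust-region family, also move $\bar D$ slightly towards $P$ within $\mathcal M$ if $\|P-\bar D\|=\Delta$. After decreasing $\delta$ slightly, all the required inequalities are strict. They survive rational approximation, and rational points are dense in $\mathcal M$.

Put $\kappa=\min_{\mathcal M}G-\min_{\mathcal Z}G>0$. Fix a rational $\sigma>0$ such that

$$\sigma N^2\le\kappa,\qquad t(1+4\sigma)\le\delta.$$

Computing the stability number $\alpha$ of a graph of maximum degree three is NP-hard [14]. By adding isolated vertices, we may assume $\alpha\ge N$. Let the graph have $k$ vertices and adjacency matrix $H$. The Motzkin–Straus theorem [11] states that

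$$x^T(I+H)x\ge\frac1\alpha\Big(\sum_jx_j\Big)^2\qquad\text{for all }x\ge0.\tag{10}$$

Equality holds when $x$ is uniform on a maximum stable set.

We construct a problem (1) of dimension $K=K_0+k$, with $S=I$, $\mu=0$, $W=A\oplus0$ and center $\bar D\oplus0$. For a symmetric matrix $X$, let $X_0$ be its leading $K_0\times K_0$ block and let $x$ be the diagonal of its trailing block. Define the operator $\hat B$ by

$$\langle X,\hat BX\rangle=\langle X_0,BX_0\rangle-\big(\|X\|^2-\|X_0\|^2\big)+\sigma x^T(I+H)x.$$

Its norm is at most $b=1+4\sigma$. The new problem belongs to $\mathcal F$, and its gap is at least $\delta\ge tb$.

The leading block $Z$ of a feasible matrix lies in $\mathcal Z$. Its trailing diagonal satisfies $x\ge0$ and $\sum x_j=N-\mathrm{Tr}Z$. Up to a known constant, half the objective equals

$$G(Z)+\tfrac\sigma2x^T(I+H)x.\tag{11}$$

Conversely, write any $Z\in\mathcal Z$ as $\sum_{j\le N}d_jz_jz_j^T$, with the $z_j$ orthonormal. Choose orthonormal vectors $w_1,\dots,w_N\in\mathbb R^k$ supported on a maximum stable set. The orbitals

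$$\big(\sqrt{d_j}\,z_j,\ \sqrt{1-d_j}\,w_j\big),\qquad j=1,\dots,N,$$

define a feasible matrix with leading block $Z$. Every symmetric matrix is orthogonally similar to one with constant diagonal. After a rotation on the stable set, $x$ is therefore uniform on that set, and equality holds in (10).

The minimum of (11) is consequently $\psi(1/\alpha)$, where

$$\psi(s)=\min_{Z\in\mathcal Z}\Big[G(Z)+\tfrac\sigma2s\,(N-\mathrm{Tr}Z)^2\Big].$$

For $0\le s\le1$, every minimizer in this formula satisfies $G(Z)\le\min_{\mathcal M}G-\kappa/2$. This inequality defines a compact subset of $\mathcal Z$ disjoint from $\mathcal M$. On that subset, $N-\mathrm{Tr}Z\ge c_0$ for some constant $c_0>0$. Therefore

$$\psi(s)-\psi(s')\ge\tfrac\sigma2c_0^2(s-s')\qquad\text{for }0\le s'<s\le1.$$

In particular, the values $\psi(1/j)$ for $1\le j\le k$ are separated by at least $\sigma c_0^2/(2k^2)$.

These values can be computed to any fixed fraction of that separation in time polynomial in $k$. A grid search suffices, because

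$$\mathcal Z=\{CC^T\mid C\in\mathbb R^{K_0\times N},\ \|C\|_2\le1\}$$

has fixed dimension. For a sufficiently small constant $c$, an approximation of the optimal value within $cb/K^2$ thus determines $\alpha$. □

### A.6. Proof of theorem 2(c)

*Upper bounds.* Suppose a problem leaks at depth $\delta$, and let $Z\notin\mathcal M$ minimize $G$ on $\mathcal Z$. Split off its $N$-th largest eigenvalue:

$$Z=Z_0+d\,xx^T,\qquad0\le d<1,\quad\operatorname{rank}Z_0\le N-1,\quad Z_0x=0,\quad\|x\|=1.$$

The quadratic $s\mapsto G(Z_0+sxx^T)$ has second derivative at most $2$. If $d>0$, its derivative vanishes at $d$. In all cases, $G(Z)\ge G(Z_0)-1$.

Choose a unit vector $u\in\operatorname{ran}P$ with $Z_0u=0$, and put $U=uu^T$. Then $Z_0+U\in\mathcal Z$, so

$$-1\le G(Z_0+U)-G(Z_0)=u^TAu+\tfrac12+\langle U,B(Z_0+\tfrac12U-\bar D)\rangle.$$

It follows that

$$\delta\le\tfrac32+\|Z_0+\tfrac12U-\bar D\|.\tag{12}$$

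For $\bar D=0$, the norm in (12) is at most $\sqrt{N-3/4}$, as required.

For the trust-region family, we may assume $\delta\ge1+\Delta$. Put $h=N-\langle P,Z\rangle$, so that $\|Z-P\|^2\le2h$. Convexity gives

$$0\ge G(Z)-G(P)\ge\langle A+P+B(P-\bar D),Z-P\rangle\ge(\delta-1)h-\Delta\|Z-P\|.$$

Hence $\|Z-P\|\le2$. Since $\|\frac12U-dxx^T\|\le\frac32$, the norm in (12) is at most $\Delta+\frac72$. Thus $\delta\le\Delta+5$.

*First lower bound.* Choose $P\in\mathcal M$ and a center $\bar D$ allowed by the family, with $\|P-\bar D\|=\Delta$. In the homogeneous family, this means $\Delta=\sqrt N$. Let $U=uu^T$ for a unit vector $u\in\operatorname{ran}P$.

Take for $B$ a self-adjoint isometry that maps $(P-\bar D)/\Delta$ to $U$. For $0<\delta<1+\Delta$, put

$$A=-\delta P+(1+\Delta)(I-P).$$

Then

$$\nabla G(P)=(1-\delta)P+\Delta U+(1+\Delta)(I-P).$$

The aufbau density of this matrix is $P$. By convexity, $P$ minimizes $G$ on $\mathcal M$. However, the derivative of $G(P-sU)$ at $s=0$ is $\delta-1-\Delta<0$. The problem therefore leaks at depth $\delta$. This proves the lower bounds $1+\Delta$ and $1+\sqrt N$.

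*Second lower bound.* Let $N\ge5$, $K=N+1$ and $\bar D=0$. Write $I=P_c+U+V$, where $P_c$, $U$ and $V$ are coordinate projectors of ranks $N-1$, $1$ and $1$. Put

$$\nu=\sqrt{N-1},\qquad s=2/\nu,\qquad T=\sqrt{1-s^2}\,U-sV.$$

The matrices $P_c/\nu$ and $T$ are orthonormal. Let $B$ exchange them and act as the identity on their orthogonal complement.

Given $0<\delta<\frac32+\sqrt{N-5}$, take

$$A=-\Lambda P_c-\delta U+aV,$$

where $a$ is slightly larger than $s^2$ and $\Lambda$ is large. For $Y$ supported on the last two coordinates, $G(P_c+Y)-G(P_c)$ equals

$$\chi(Y)=\langle-\delta U+aV+\nu T,Y\rangle+\|Y\|^2-\tfrac12\langle T,Y\rangle^2.$$

On rank-one projectors, $\chi$ is a concave function of $\langle U,Y\rangle\in[0,1]$. Its minimum on them is attained at $U$ or $V$. For $a$ close enough to $s^2$,

$$\chi(U)-\chi(V)=\tfrac32+\sqrt{N-5}-\delta-(a-s^2)>0,$$

so this minimum is $\chi(V)$.

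The derivative of $\chi(dV)$ at $d=1$ is $a-s^2>0$. Thus $\chi(dV)<\chi(V)$ for some $d\in(0,1)$.

As $\Lambda\to\infty$, the nonnegative penalty $\Lambda(N-1-\langle P_c,D\rangle)$ forces $D\succeq P_c$ in the limit. By compactness, $\min_{\mathcal M}G-G(P_c)$ tends to $\chi(V)$. For large $\Lambda$, the matrix $P_c+dV\in\mathcal Z$ therefore has a smaller value of $G$ than every matrix in $\mathcal M$. The problem leaks at depth $\delta$. □

### A.7. Several minimizers in the enlarged region

Let $K=N+1$, $\bar D=0$ and $A=-\delta P$, with $\sqrt{2N}\le\delta<1+\sqrt{2N}$. Choose unit vectors $u\in\operatorname{ran}P$ and $v\in\ker P$. Let $T$ be the matrix of norm one proportional to

$$P/\sqrt N+(uu^T-vv^T)/\sqrt2,$$

and put $B(X)=2\langle T,X\rangle T-X$. Then $B(P)=\sqrt{N/2}\,(uu^T-vv^T)$.

Rotating $u$ towards $v$ by an angle $\vartheta$ changes $f(P)$ by

$$\vartheta^2(\delta-\sqrt{2N}-1)+O(\vartheta^3),$$

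so $P$ is not a minimizer. If $D\in\mathcal M$ and $Dv=v$, then

$$f(D)-f(P)\ge\delta-\tfrac12\|D-P\|\,\|D+P\|=\delta-\sqrt{2N-1}>0.$$

The reflection $v\mapsto-v$ preserves $f$, and we have just excluded all its fixed points in $\mathcal M$. There are therefore at least two global minimizers. The bound of [6] is thus optimal for uniqueness, although polynomial solvability continues beyond it.
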